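# Divide-and-Conquer Determinization of Büchi Automata by Lists of Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Turrini, Feng, Vardi and Zhang showed that a nondeterministic Büchi automaton can be determinized one strongly connected component (SCC) at a time. The size of the result is at most a product of factors: $3^{|W|}$ for the set $W$ of states in inherently weak SCCs, $3\cdot|D|!$ for each deterministic accepting SCC $D$, and $2\cdot(|N|!)^2$ for each nondeterministic accepting SCC $N$. We give a short proof of this bound, using a different construction in which one data structure serves all three types of SCCs. It is a list of sets of states. Reading a letter applies the subset construction to each set, appends new sets, and deletes empty and repeated ones. The only result used without proof is König's lemma. For an input with $n$ states we directly obtain a transition-based deterministic Rabin automaton, with at most $2n$ colors instead of $3n+1$.

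## 1 Introduction

Nondeterministic Büchi automata (NBAs) are a standard representation of $\omega$-regular properties. Reactive synthesis and probabilistic verification often need a deterministic automaton for the same property, and the subset construction alone does not provide one. Safra [12] gave a construction with $2^{O(n\log n)}$ states for an $n$-state NBA, which Piterman [11] and Schewe [13] refined. A second family of constructions goes back to Muller and Schupp [10, 5, 4, 7].

Li et al. [6] showed that the cost can be charged to the individual SCCs. Let $W$ be the set of states in inherently weak SCCs, let $D^1,\dots,D^d$ be the deterministic accepting SCCs, and let $N^1,\dots,N^k$ be the nondeterministic accepting SCCs. Their main theorem [6, Theorem 1] provides an equivalent deterministic Emerson-Lei automaton with $3n+1$ colors and at most

$$3^{|W|}\cdot\prod_{i=1}^{d}\bigl(3\cdot|D^i|!\bigr)\cdot\prod_{j=1}^{k}\bigl(2\cdot(|N^j|!)^2\bigr)\tag{1}$$

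states. The proof uses a different encoding for each type of SCC. The hardest case labels states with lists of integers that represent Safra trees, and takes the number of these trees from [13].

In this paper we prove the same bound with a single encoding. The usual constructions keep sets of states *disjoint*, so they need rules for deciding which set keeps a state and where a name goes when its set disappears. We let the sets overlap. Every set then evolves by the ordinary subset construction, independently of the others. Inside a nondeterministic SCC the sets are nested, and the correctness proof reduces to reading one chain of inclusions.

**Contributions.** First, we give one update rule and one acceptance condition for all types of SCCs (Lemma 1). Second, we give direct proofs of correctness and of the size bound for nondeterministic SCCs (Lemma 4), without Safra trees, split trees or profiles. Third, we obtain the bound (1) for every NBA, with a Rabin condition of at most $n$ pairs (Theorem 1). This also covers the separate conversion to Rabin acceptance in [6, Theorem 2].

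The theorem in [6] is worded for the automaton produced by the algorithm of that paper. We prove all of its guarantees for an explicit automaton that has the same product structure but is not the same automaton. Our component for nondeterministic SCCs is in essence the Muller–Schupp construction of Löding and Pirogov [7], written with cumulative unions. What we contribute is this formulation and the proof it allows; Section 5 gives the comparison.

All proofs are in Appendix A.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. An NBA is a tuple $\mathcal A=(Q,\iota,\delta,F)$ with a finite set $Q$ of $n$ states, an initial state $\iota$, transitions $\delta\subseteq Q\times\Sigma\times Q$, and accepting transitions $F\subseteq\delta$. We write $\delta(X,a)$ for the set of $a$-successors of the states in $X$.

A *run* over $w=w_0w_1\cdots\in\Sigma^\omega$ is a sequence $\rho_0\rho_1\cdots$ with $\rho_0=\iota$ and $(\rho_\ell,w_\ell,\rho_{\ell+1})\in\delta$ at every *level* $\ell$. It is *accepting* if this transition is in $F$ for infinitely many $\ell$. The language $\mathsf L(\mathcal A)$ consists of the words that have an accepting run. Given $w$, the states reached at each level are $S_0=\{\iota\}$ and $S_{\ell+1}=\delta(S_\ell,w_\ell)$.

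In a *deterministic Emerson-Lei automaton* (DELA), each transition carries a set of colors. A word is accepted if its run satisfies a given positive Boolean combination of atoms $\mathsf{Fin}(x)$ and $\mathsf{Inf}(x)$, which say that color $x$ occurs finitely or infinitely often. A *deterministic Rabin automaton* (DRA) is a DELA whose formula is a disjunction of *pairs* $\mathsf{Fin}(b)\wedge\mathsf{Inf}(g)$. The empty disjunction is false.

SCCs are maximal, so they partition $Q$. An SCC is *accepting* if some transition of $F$ has both ends in it. Following [6], an SCC $C$ is

- an *inherently weak component* (IWC) if all or none of its cycles contain an accepting transition;
- a *deterministic accepting component* (DAC) if it is not an IWC and $|\delta(\{q\},a)\cap C|\le1$ for all $q\in C$ and $a\in\Sigma$;
- a *nondeterministic accepting component* (NAC) otherwise.

Let $W$ be the union of the IWCs and $W_A$ the union of the accepting IWCs. The *blocks* of $\mathcal A$ are $W_A$, the DACs $D^1,\dots,D^d$, and the NACs $N^1,\dots,N^k$. We use two standard facts.

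**Proposition 1.** *Every accepting run eventually stays in one block. Every run that eventually stays in $W_A$ is accepting.*

**Proposition 2.** *Fix $w$ and nonempty sets $K_\ell\subseteq S_\ell$ for $\ell\ge\ell_0$. Suppose that for each such $\ell$ and each $q'\in K_{\ell+1}$ we select a transition $(q,w_\ell,q')$ with $q\in K_\ell$. Then some run over $w$ takes, at every level $\ell\ge\ell_0$, a transition selected for that level.*

## 3 Determinization Algorithms of SCCs

Fix a word $w$ and a block $C$. For a set $X\subseteq C$ at level $\ell$, put

$$\sigma(X)=\delta(X,w_\ell)\cap C,\qquad \varphi(X)=\{\,q'\in C\mid (q,w_\ell,q')\in F\text{ for some }q\in X\,\}.$$

Thus $\varphi(X)\subseteq\sigma(X)$, and $\sigma$ is monotone. The level will be clear from the argument, so we leave it out of the notation.

At level $\ell$ we keep a list $L_\ell$ of distinct nonempty subsets of $S_\ell\cap C$, called *entries*. Its $i$-th entry is $L_\ell[i]$. The list $L_0$ is $(\{\iota\})$ if $\iota\in C$, and is empty otherwise. We obtain $L_{\ell+1}$ from $L_\ell$ in three steps.

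1. Replace every entry $X$ by $\sigma(X)$.
2. Append some subsets of $S_{\ell+1}\cap C$.
3. Delete the empty sets, and keep only the leftmost copy of every other set.

In addition, some entries of $L_\ell$ are *marked*. The type of $C$ determines only which sets are appended and which entries are marked. For each type, the lists will have at most $|C|$ entries.

For $1\le i\le|C|$, the transition from level $\ell$ to level $\ell+1$ receives

- the color $g_i$ if $L_\ell[i]$ exists and is marked;
- the color $b_i$ *unless* $L_\ell[i]$ and $L_{\ell+1}[i]$ both exist and $L_{\ell+1}[i]=\sigma(L_\ell[i])$.

The acceptance formula of the block is

$$\mathsf{Acc}_C=\bigvee_{i=1}^{|C|}\bigl(\mathsf{Fin}(b_i)\wedge\mathsf{Inf}(g_i)\bigr).$$

A *thread* is an infinite sequence $(X_\ell)_{\ell\ge\ell_0}$, where $X_\ell$ is an entry of $L_\ell$ and $X_{\ell+1}=\sigma(X_\ell)$. It is *good* if $X_\ell$ is marked infinitely often.

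The image of an entry under $\sigma$ is either empty or an entry of the next list. Hence, if a run $\rho$ stays in $C$ from level $\ell$ on, every entry of $L_\ell$ containing $\rho_\ell$ starts a thread. This thread *carries* $\rho$, meaning that $\rho_h\in X_h$ for all large $h$.

**Lemma 1.** *If no list has more than $|C|$ entries, then the colors satisfy $\mathsf{Acc}_C$ if and only if there is a good thread.*

The reason is that a thread can move only to the left in the list. It remains to choose appended sets and marks so that good threads witness accepting runs.

### 3.1 Successor Computation inside IWCs

Let $C=W_A$. If Step 1 leaves no nonempty set, we append $S_{\ell+1}\cap C$. Otherwise we append nothing. Every entry is marked. The list has at most one entry, which is the breakpoint set of Miyano and Hayashi [9].

**Lemma 2.** *(1) Some accepting run over $w$ eventually stays in $W_A$ if and only if there is a good thread. (2) Over all words and levels, the pair $(S_\ell\cap W,L_\ell)$ takes at most $3^{|W|}$ values.*

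### 3.2 Successor Computation inside DACs

Let $C$ be a DAC. We append the singletons $\{q\}$ for all $q\in S_{\ell+1}\cap C$, in a fixed order of $Q$. An entry $X$ is marked if $\varphi(X)\ne\emptyset$. Since $\sigma$ maps a singleton to a singleton or to $\emptyset$, the entries of $L_\ell$ are exactly the singletons contained in $S_\ell\cap C$.

**Lemma 3.** *(1) Some accepting run over $w$ eventually stays in the DAC $C$ if and only if there is a good thread. (2) Over all words and levels, at most $3\cdot|C|!$ lists occur.*

### 3.3 Successor Computation inside NACs

Let $C$ be a NAC. We maintain the invariant that the entries of $L_\ell$ form a chain under inclusion, with union $S_\ell\cap C$. Their order in the list may differ from their order in the chain.

For an entry $X$, let $X^-$ be the largest entry properly contained in $X$, or $\emptyset$ if there is none. Define

$$\mu(X)=\sigma(X^-)\cup\varphi(X).$$

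We append $\mu(X)$ for every entry $X$ of $L_\ell$, in list order, and then $S_{\ell+1}\cap C$. An entry $X$ is marked if $\mu(X)=\sigma(X)$.

We have $\sigma(X^-)\subseteq\mu(X)\subseteq\sigma(X)$. So if $E_1\subsetneq\dots\subsetneq E_m$ are the entries of $L_\ell$, then

$$\emptyset\subseteq\mu(E_1)\subseteq\sigma(E_1)\subseteq\mu(E_2)\subseteq\sigma(E_2)\subseteq\dots\subseteq\mu(E_m)\subseteq\sigma(E_m)\subseteq S_{\ell+1}\cap C.\tag{2}$$

The entries of $L_{\ell+1}$ are exactly the nonempty sets in (2). The invariant is therefore preserved, and there are at most $|C|$ entries.

**Lemma 4.** *(1) Some accepting run over $w$ eventually stays in the NAC $C$ if and only if there is a good thread. (2) Over all words and levels, at most $2\cdot(|C|!)^2$ lists occur.*

Each direction of (1) makes one minimal choice. Given an accepting run, a smallest thread carrying it is good. Given a good thread, the smallest entries that eventually merge into it contain an accepting run.

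As an example, let $C=\{p,q\}$ and $\iota=p$. Take the nonaccepting transitions $p\xrightarrow{a,b}p$, $p\xrightarrow{a}q$, $q\xrightarrow{b}p$ and the accepting transition $q\xrightarrow{a}q$. This NBA accepts the words with infinitely many factors $aa$. On $aab$ the lists are

$$(\{p\})\xrightarrow{a}(\{p,q\})\xrightarrow{a}(\{p,q\},\{q\})\xrightarrow{b}(\{p\}).$$

The second transition appends $\mu(\{p,q\})=\{q\}$. On the third, $\mu(\{p,q\})=\sigma(\{q\})=\{p\}=\sigma(\{p,q\})$, so the first entry is marked. Thus $(aab)^\omega$ is accepted by the first pair. On $a^\omega$ the list settles at $(\{p,q\},\{q\})$, and the second pair accepts.

## 4 Determinization of NBAs to DELAs

We now run the lists of all blocks side by side, obtaining an automaton $\mathcal A^{\mathsf E}$.

**Macrostates.** A state of $\mathcal A^{\mathsf E}$, called a macrostate, consists of a set $S\subseteq Q$ and one list per block. The initial macrostate consists of $\{\iota\}$ and the initial lists. We keep only reachable macrostates.

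**Transition function.** On a letter $a$, the set $S$ becomes $\delta(S,a)$ and each list is updated as in Section 3. The new list and its colors depend only on the old list, $S$ and $a$.

**Colors and acceptance formula.** Each block has its own colors, and a transition carries those produced by all blocks. The acceptance formula is the disjunction of $\mathsf{Acc}_C$ over the blocks $C$.

**Theorem 1.** *For every NBA $\mathcal A$ with $n$ states, $\mathcal A^{\mathsf E}$ is a DRA, and hence a DELA, such that (1) $\mathsf L(\mathcal A^{\mathsf E})=\mathsf L(\mathcal A)$, and (2) $\mathcal A^{\mathsf E}$ has at most*

$$3^{|W|}\cdot\prod_{i=1}^{d}\bigl(3\cdot|D^i|!\bigr)\cdot\prod_{j=1}^{k}\bigl(2\cdot(|N^j|!)^2\bigr)$$

*macrostates, at most $n$ pairs, and at most $2n$ colors.*

We also recover the upper bounds of [6, Corollary 1] for weak automata ($d=k=0$) and elevator automata ($k=0$), with an explicit constant.

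**Corollary 1.** *(1) If $d=k=0$, then $\mathcal A^{\mathsf E}$ has at most $3^n$ macrostates. (2) If $k=0$, it has at most $\frac92\cdot n!$ macrostates.*

## 5 Related Work

The classification of SCCs, their independent treatment and the bound (1) are due to Li et al. [6]. Earlier, Löding and Pirogov [8] kept a separate tuple for each SCC under one global ranking. They also put entering states into a new set at the end of the tuple, as we do for NACs.

For IWCs and DACs we use essentially the components of [6]. The first is the breakpoint construction [9], applied to weak automata in [1]. The second orders deterministic runs, as Esparza et al. [2] do for limit-deterministic automata. Naming an object by its position in order of age, as in Lemma 1, is the idea behind Piterman's dynamic names [11] and Schewe's later introduction record [13].

The closest construction for NACs is that of Löding and Pirogov [7, Section 3], which builds on the split trees of Muller and Schupp [10] and of Kähler and Wilke [5]. Our differences $X\setminus X^-$ correspond to the disjoint sets of their ranked slices, and our list positions to their ranks. In cumulative form, the priority between sets and the relocation of ranks need no rules of their own, because they result from applying $\sigma$ and deleting repetitions. In [7], correctness comes from a refinement of Safra's proof, and the size bound from a bijection with ranked Safra trees together with the estimate in [13].

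The closest correctness argument is that of Fogarty et al. [4]. Their labels play the role of our threads, and their Theorem 4.4 corresponds to Lemma 4(1). Our two minimal choices are analogues of their extremal branches. Their argument first prunes the run DAG by profiles and forms a profile tree. It then defines a global labelling of that tree, and finally shows that the labelling can be computed level by level. Threads need none of these stages, since they are computed level by level by definition and never discard a run that stays in the block.

Fisman and Lustig [3] give another modular presentation of determinization, organized by the width of a skeleton tree rather than by SCCs.

## 6 Conclusion and Future Work

The SCC-wise bound of [6] follows from one construction on lists of subsets, with three choices of what to append and what to mark. Section 3.3 and its proof never use that $C$ is strongly connected. Taking $Q$ as the only block therefore also gives a short proof that every $n$-state NBA has an equivalent DRA with at most $2\cdot(n!)^2$ states and $n$ pairs.

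Our results concern worst-case size. We have not implemented the construction, and the experimental findings of [6] need not carry over to it. Comparing the two in practice is left for future work.

## A Formal Proofs of the Theorems

### A.1 Proofs of Propositions 1 and 2

A run never returns to an SCC it has left, so it eventually stays in one. If the run is accepting, that SCC is accepting and lies in a block. An accepting IWC has a cycle through an accepting transition, so each of its cycles contains one. Any $n$ consecutive transitions inside it contain a cycle, so a run that stays there is accepting. This proves Proposition 1.

For Proposition 2, the selected transitions make the pairs $(q,\ell)$ with $q\in K_\ell$ into an infinite, finitely branching forest with finitely many roots. By König's lemma it has an infinite path from a root. The root's state lies in $S_{\ell_0}$, so this path is the tail of a run over $w$. ∎

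### A.2 Proof of Lemma 1

The position of a thread in the list never increases: Step 1 preserves it, Step 2 adds sets to its right, and Step 3 only deletes sets and keeps the leftmost copy. So a good thread eventually has a constant position $i\le|C|$. From then on $b_i$ does not occur, while $g_i$ occurs infinitely often.

Conversely, if $b_i$ occurs finitely often, then the entries $L_\ell[i]$ form a thread from some level on. If $g_i$ occurs infinitely often, this thread is good. ∎

### A.3 Proof of Lemma 2

**Statement (1): correctness.** Here every thread is good. Suppose a run $\rho$ stays in $W_A$ from level $s$ on. If $S_{\ell+1}\cap W_A$ is appended for some $\ell\ge s$, then it contains $\rho_{\ell+1}$ and starts a thread. Otherwise Step 1 always leaves a nonempty set, and $(L_\ell[1])_{\ell\ge s}$ is a thread.

Conversely, given a thread $(X_\ell)$, Proposition 2 with $K_\ell=X_\ell$ yields a run that eventually stays in $W_A$. It is accepting by Proposition 1.

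**Statement (2): complexity.** Each state of $W$ is outside $S_\ell$, or in the entry, or in $S_\ell$ but in no entry. These choices determine the pair. ∎

### A.4 Proof of Lemma 3

**Statement (1): correctness.** The threads are exactly the sequences $(\{\rho_\ell\})_{\ell\ge\ell_0}$, where $\rho$ is a run that stays in $C$ from level $\ell_0$ on. Since $\rho_{\ell+1}$ is the only $w_\ell$-successor of $\rho_\ell$ in $C$, the entry $\{\rho_\ell\}$ is marked exactly when $(\rho_\ell,w_\ell,\rho_{\ell+1})\in F$.

**Statement (2): complexity.** With $c=|C|$, the number of lists of distinct singletons is $\sum_{m=0}^{c}c!/(c-m)!\le e\cdot c!<3\cdot c!$. ∎

### A.5 Proof of Lemma 4

**Statement (1): correctness.**

*From an accepting run to a good thread.* Let $\rho$ be an accepting run that eventually stays in $C$. For large $\ell$, the entry $S_\ell\cap C$ starts a thread carrying $\rho$. Among all threads carrying $\rho$, choose $(X_\ell)$ with the least value of $\liminf_\ell|X_\ell|$.

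Suppose this thread is not good. Choose a level $s$ at which $\rho$ takes an accepting transition, so large that $X_\ell$ contains $\rho_\ell$ and is unmarked for all $\ell\ge s$. Then

$$\rho_{s+1}\in\varphi(X_s)\subseteq\mu(X_s)\subsetneq X_{s+1}.$$

So $Y_{s+1}=\mu(X_s)$ is an entry, and it starts a thread $(Y_\ell)_{\ell>s}$ carrying $\rho$. Whenever $Y_\ell\subsetneq X_\ell$, we have $Y_\ell\subseteq X_\ell^-$, and therefore

$$Y_{\ell+1}\subseteq\sigma(X_\ell^-)\subseteq\mu(X_\ell)\subsetneq X_{\ell+1}.$$

By induction, $|Y_\ell|<|X_\ell|$ for all $\ell>s$. This contradicts the choice of $(X_\ell)$.

*From a good thread to an accepting run.* Let $(X_\ell)_{\ell\ge\ell_0}$ be a good thread. Say that a set $Y\subseteq C$ at level $\ell\ge\ell_0$ *catches up* if repeated application of $\sigma$ turns it into a superset of $X_h$ at some level $h\ge\ell$, and hence at all later levels. This property passes to supersets, fails for $\emptyset$, and holds for $Y$ exactly when it holds for $\sigma(Y)$ at the next level.

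Let $Z_\ell\subseteq X_\ell$ be the smallest entry of $L_\ell$ that catches up. Then $\sigma(Z_\ell)$ catches up and $\sigma(Z_\ell^-)$ does not. Both sets occur in the chain (2), as does $Z_{\ell+1}$, so

$$\sigma(Z_\ell^-)\subsetneq Z_{\ell+1}\subseteq\sigma(Z_\ell).\tag{3}$$

The terms $\sigma(Z_\ell^-)$, $\mu(Z_\ell)$, $\sigma(Z_\ell)$ are consecutive in (2). Hence $Z_{\ell+1}$ equals $\mu(Z_\ell)$ or $\sigma(Z_\ell)$.

We claim that $Z_{\ell+1}=\mu(Z_\ell)$ for infinitely many $\ell$. Otherwise $Z_{\ell+1}=\sigma(Z_\ell)\ne\mu(Z_\ell)$ for all large $\ell$, so a tail of $(Z_\ell)$ is a thread without marks. It lies inside $(X_\ell)$ and catches up, so the two threads eventually coincide. This is impossible because $(X_\ell)$ is good.

Now put $K_\ell=Z_\ell\setminus Z_\ell^-$, which is nonempty, and let $q'\in K_{\ell+1}$. The set $\sigma(Z_\ell^-)$ is empty or an entry, so (3) gives $\sigma(Z_\ell^-)\subseteq Z_{\ell+1}^-$. Thus $q'\in\sigma(Z_\ell)\setminus\sigma(Z_\ell^-)$. This means that $q'$ has a $w_\ell$-transition from $Z_\ell$, and that every such transition starts in $K_\ell$. If $Z_{\ell+1}=\mu(Z_\ell)$, then moreover $q'\in\varphi(Z_\ell)$, so one of these transitions is accepting.

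Select one such transition for each $q'$, accepting whenever possible. Proposition 2 gives a run that eventually stays in $C$, and by the claim it is accepting.

**Statement (2): complexity.** Let $c=|C|$. We count all lists of distinct nonempty subsets of $C$ that form a chain. Let $p_m$ be the number of those that have length $m$ and do not have $C$ itself as an entry, where $0\le m\le c-1$.

Choosing a maximal chain and then listing its $c-1$ nonempty proper sets gives $p_{c-1}=c!\,(c-1)!$. If $m<c-1$, a list counted by $p_m$ cuts $C$ into $m+1<c$ nonempty layers, so some layer contains two states. Adding either state to the union of the lower layers gives a new set that can be appended. Hence $p_{m+1}\ge2p_m$, and

$$p_m\le2^{m+1-c}\,c!\,(c-1)!.$$

Every list we are counting arises from one counted by some $p_m$, either by leaving it unchanged or by inserting $C$ in one of $m+1$ places. Since $(m+2)2^m=(m+1)2^{m+1}-m2^m$, the total is

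$$\sum_{m=0}^{c-1}(m+2)\,p_m\;\le\;2^{1-c}\,c!\,(c-1)!\sum_{m=0}^{c-1}(m+2)2^m\;=\;2^{1-c}\,c!\,(c-1)!\cdot c\,2^c\;=\;2\,(c!)^2.\qquad∎$$

### A.6 Proof of Theorem 1

**Statement (1): correctness.** By Proposition 1, $w\in\mathsf L(\mathcal A)$ if and only if some accepting run over $w$ eventually stays in some block. By Lemmas 2–4, this holds if and only if some block has a good thread. By Lemma 1, this holds if and only if $\mathcal A^{\mathsf E}$ accepts $w$.

**Statement (2): complexity.** For a DAC or NAC $C$, the set $S\cap C$ is the union of the entries of its list. A macrostate is therefore determined by $S\cap W$ and the lists. Multiplying the bounds of Lemmas 2–4 gives the stated product. The blocks are disjoint and a block $C$ contributes $|C|$ Rabin pairs, so there are at most $n$ pairs and $2n$ colors. ∎

### A.7 Proof of Corollary 1

Statement (1) is Theorem 1 with $W=Q$.

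For Statement (2), partition $Q$ into the DACs and the singletons of $W$. If the parts have sizes $n_1,\dots,n_r$, the bound of Theorem 1 is $3^r\prod_i n_i!$. The number $n!/\prod_i n_i!$ counts the ways to distribute $n$ objects into $r$ labelled boxes of these sizes. It is at least $r!$, because each of the $r!$ placements of the first $r$ objects into distinct boxes can be completed. Hence

$$3^r\prod_i n_i!\;\le\;\frac{3^r}{r!}\,n!\;\le\;\frac92\,n!.\qquad∎$$
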